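# Greedy Bounds for Batch Mode Sparse Active Learning: Short Proofs and Corrections

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Shi and Zhao on batch mode sparse active learning (BMSAL) gives greedy selection a factor of $1-1/e$ for three objectives: nearest neighbor (NN), nearest subspace (NS, with an additive error) and $\ell^1$-minimization (L1). The theorem cannot be proved at full strength, because its NS and L1 claims are false. We give counterexamples, and short self-contained proofs of corrected statements. Once the NS objective is averaged over the data, a few lines show that every dictionary satisfies a stronger bound than the one claimed. Without averaging, the NS bound holds with no additive error when the coherence is at most $1/(6k)$, and can fail with coherence at most $3/k$. For L1 with a free spanning set, the factor $1-1/e$ holds for unit vectors in the plane, while the worst ratio in general has order $k/n$. Here $k$ is the batch size and $n$ is the number of samples.**

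***Keywords*—batch mode active learning; greedy algorithm; dictionary selection; coherence; submodularity**

## I. Introduction

A sparse classifier explains a test vector by a few labeled samples [10], so its quality depends on which samples receive labels. Shi and Zhao [9] cast this choice as the maximization of a set function, with one function for each of the NN, NS and L1 classifiers. Their main result [9, Theorem 2] compares the greedy dictionary $\mathcal D_k$ with an optimal dictionary $\mathcal D^*$ of the same size $k$:

$$g_{\rm NN}(\mathcal D_k)\ge(1-1/e)\,g_{\rm NN}(\mathcal D^*),\tag{1}$$

$$g_{\rm NS}(\mathcal D_k)\ge(1-1/e)\,g_{\rm NS}(\mathcal D^*)-6k^2\mu,\tag{2}$$

$$g_{\rm L1}(\mathcal D_k)\ge(1-1/e)\,g_{\rm L1}(\mathcal D^*).\tag{3}$$

Here $\mu$ is the coherence of the data. The printed theorem repeats (1) in place of (3), but its preamble and [9, Lemma 4] show that (3) is meant.

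Each objective has its own literature. NN is a facility location problem, for which the greedy bound is classical [2, 8]. NS is column subset selection [1]. Inequality (2) is attributed in [9] to Krause and Cevher [7], who establish approximate submodularity for an *average* over signals. Das and Kempe [4] replace that notion by the submodularity ratio, which they bound through eigenvalues of residual covariance matrices. Factors of the form $1-O(k\mu)$ are also known for regression [3]. Finally, You et al. [11] select exemplars by their $\ell^1$ representation cost, using the largest cost in place of the sum.

### A. Challenges and Contributions

Our goal was a simpler proof of (1)–(3). We fall short of the theorem as stated, since it is false. The three objectives raise different issues.

- **Starting value (NN).** Inequality (1) is true under the usual convention for the empty dictionary. We include the classical argument, reduced to the one inequality it uses, and claim no novelty for it.
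- **Scaling (NS).** The objective of [9] is a sum, while the error in (2) is on the scale of an average. As a result, (2) is false. We prove a stronger form of the averaged statement, and we prove (2) itself when $6k\mu\le1$. This is the main simplification. Both proofs rest on one Gram matrix inequality, and need no approximate submodularity, submodularity ratio or greedy recursion.
- **Submodularity (L1).** The submodularity asserted in [9, Lemma 4] fails already in $\mathbb R^3$. Inequality (3) fails too, both as written and after the objective is made finite. For the finite version we prove (3) in the plane, and a factor $k/n$ in general. The latter is optimal up to a constant for $k\ge2$.

Section II fixes the definitions, Section III proves the bounds, Section IV gives the counterexamples, and Section V concludes.

## II. Sparse Representation

### A. The Selection Model

As in [9], the data set $\mathcal S\subset\mathbb R^d$ consists of $n$ unit vectors with nonnegative inner products, and $1\le k\le n$. We identify a dictionary $\mathcal D\subseteq\mathcal S$ with the matrix of its columns, and write $\mathcal D+b$ for $\mathcal D\cup\{b\}$. Every objective has the form

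$$g(\mathcal D)=\Lambda-\sum_{x\in\mathcal S}v_x(\mathcal D).$$

The cost $v_x$ does not increase as $\mathcal D$ grows, and $\Lambda$ is any constant that makes $g$ nonnegative. A very large $\Lambda$ makes all ratios close to $1$, so the content of a guarantee lies in the least admissible $\Lambda$.

The greedy algorithm starts from $\mathcal D_0=\emptyset$. It forms $\mathcal D_i$ by adding to $\mathcal D_{i-1}$ a new sample that maximizes $g$, with ties broken arbitrarily.

| Symbol | Meaning |
|---|---|
| $\mathcal D^*$ | A maximizer of $g$ among dictionaries of size $k$ |
| $\mu$ | The largest inner product of two distinct samples |
| $P_{\mathcal D}$ | The orthogonal projection onto the span of $\mathcal D$ |
| $F(\mathcal D)$ | $\sum_{x\in\mathcal S}\lVert P_{\mathcal D}x\rVert^2$, where unmarked norms are Euclidean |
| $\Delta_x(\mathcal E;\mathcal D)$ | The saving $v_x(\mathcal D)-v_x(\mathcal D\cup\mathcal E)$ |

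*Table I. Notation*

### B. The BMSAL Family

We take the formulas of [9, Theorem 1] as definitions.

**NN Method:** The cost is $v_x(\mathcal D)=\min_{b\in\mathcal D}\|x-b\|^2$. The value $v_x(\emptyset)$ is unspecified in [9]. We allow any finite value that is at least $\max_{b\in\mathcal S}\|x-b\|^2$, such as $2$, and require $g(\emptyset)\ge0$. Section IV-C shows that a convention is needed.

**NS Method:** The cost is $v_x(\mathcal D)=\|x-P_{\mathcal D}x\|^2$. Thus $g_{\rm NS}=(\Lambda-n)+F$, and $\Lambda$ is admissible exactly when $\Lambda\ge n$.

**L1 Method:** The cost in [9] is $\min\{\|\alpha\|_1:\mathcal D\alpha=x\}$, which we call the *literal* cost. It is infinite outside the span of $\mathcal D$, so no finite $\Lambda$ makes $g$ nonnegative everywhere. To obtain a finite objective, fix a finite spanning set $\mathcal B\subset\mathbb R^d$ of vectors of length at most $1$, available for free, and put

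$$v_x(\mathcal D)=\min\{\|\alpha\|_1:(\mathcal B\cup\mathcal D)\alpha=x\}.\tag{4}$$

For example, $\mathcal B$ may consist of previously labeled samples. Another choice is the standard basis divided by a number $M\ge1$, which gives

$$v_x(\mathcal D)=\min_\alpha\big(\|\alpha\|_1+M\|x-\mathcal D\alpha\|_1\big).\tag{5}$$

For $M=1$ this is the error-tolerant program of [10]. As $M\to\infty$ it tends to the literal cost.

## III. The Proposed Approach

### A. The NN Bound

The first lemma is the argument of [2, 8].

**Lemma 1.** *Suppose that for all $x\in\mathcal S$ and $\mathcal D,\mathcal E\subseteq\mathcal S$ with $\mathcal E\neq\emptyset$,*

$$\Delta_x(\mathcal E;\mathcal D)\le\sum_{b\in\mathcal E}\Delta_x(\{b\};\mathcal D).\tag{6}$$

*Then $g(\mathcal D_k)\ge(1-1/e)g(\mathcal D^*)$. The NN cost satisfies (6).*

*Proof:* Put $\gamma_i=g(\mathcal D^*)-g(\mathcal D_i)$. Monotonicity, (6) and the greedy choice give

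$$\gamma_i\le\sum_x\Delta_x(\mathcal D^*;\mathcal D_i)\le k(\gamma_i-\gamma_{i+1}).$$

Hence $\gamma_k\le(1-1/k)^k\gamma_0\le g(\mathcal D^*)/e$. For NN, the left side of (6) is one of the nonnegative terms on the right: take $b\in\mathcal E$ nearest to $x$. ■

The convention for $v_x(\emptyset)$ matters only at $i=0$. Any other convention that makes $g_{\rm NN}$ nonnegative, monotone and submodular, as [9] requires, also gives $\gamma_0\le k(\gamma_0-\gamma_1)$ and so the same bound.

### B. The NS Bounds

We need one standard inequality, which also appears in eigenvalue form in [4].

**Lemma 2.** *If $\mathcal E\subseteq\mathcal S$, $|\mathcal E|\le k$ and $y\in\mathbb R^d$, then*

$$\big(1-(k-1)\mu\big)\,\|P_{\mathcal E}y\|^2\le\sum_{b\in\mathcal E}(b^Ty)^2.$$

*Proof:* Write $P_{\mathcal E}y=\mathcal E\alpha$ and $G=\mathcal E^T\mathcal E$. Then $\|P_{\mathcal E}y\|^2=\alpha^TG\alpha$, and the right side is $\alpha^TG^2\alpha$. The eigenvalues of $G$ are nonnegative. They are also at least $1-(k-1)\mu$, because $G$ has unit diagonal and its off-diagonal absolute row sums are at most $(k-1)\mu$. ■

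The averaged bound now has a simple explanation. When $k\mu$ is small, even the optimal dictionary captures almost nothing of the samples outside it.

**Lemma 3.** *Every dictionary $\mathcal D$ of size $k$ satisfies*

$$F(\mathcal D)\ge F(\mathcal D^*)-(n-k)\min(1,k\mu)^2.$$

*Proof:* Let $x\in\mathcal S\setminus\mathcal D^*$. Always $\|P_{\mathcal D^*}x\|^2\le1$. If $k\mu\le1$, then $1-(k-1)\mu\ge1/k$, and Lemma 2 gives $\|P_{\mathcal D^*}x\|^2\le k^2\mu^2$. Hence $F(\mathcal D^*)\le k+(n-k)\min(1,k\mu)^2$, while $F(\mathcal D)\ge k$. ■

To remove the dependence on $n$, we compare each greedy step with one optimal sample. Such a pairing is a standard device in greedy analyses. The split into a projection and a residual is also used in [1].

**Lemma 4.** *If $6k\mu\le1$, the greedy NS dictionary satisfies $F(\mathcal D_k)\ge(1-1/e)F(\mathcal D^*)$.*

*Proof:* Number $\mathcal D^*=\{b_1,\dots,b_k\}$ so that $b_i\notin\mathcal D_{i-1}$. To do so, give index $i$ to an element chosen at step $i$, and distribute the other indices arbitrarily. Write $b_i=p_i+r_i$ with $p_i=P_{\mathcal D_{i-1}}b_i$.

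Since $\|r_i\|\le1$, adding $b_i$ to $\mathcal D_{i-1}$ would raise $F$ by at least $\sum_x(x^Tr_i)^2$. The greedy step gains at least as much, so

$$\sum_{i,x}(x^Tr_i)^2\le F(\mathcal D_k).$$

Lemma 2 gives $\|p_i\|^2\le\frac65(i-1)\mu^2$, so $\sum_i\|p_i\|^2\le\frac35k^2\mu^2<\frac1{49}$. As $x^Tp_i=(P_{\mathcal D_k}x)^Tp_i$, Cauchy–Schwarz yields

$$\sum_{i,x}(x^Tp_i)^2\le\tfrac1{49}F(\mathcal D_k).$$

By Lemma 2 and the triangle inequality,

$$\tfrac56F(\mathcal D^*)\le\sum_{i,x}(x^Tb_i)^2\le\big(1+\tfrac17\big)^2F(\mathcal D_k).$$

Finally, $\frac56\cdot\frac{49}{64}>0.638>1-1/e$. ■

### C. The L1 Bounds

In any dimension, a greedy step does at least as well as adding the worst represented sample, which is the selection rule of [11].

**Lemma 5.** *For the cost (4), $g(\mathcal D_k)\ge\frac kn\,g(\mathcal D^*)$.*

*Proof:* The triangle inequality gives $v_x(\mathcal D)\ge1$, and equality holds for $x\in\mathcal D$. Thus

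$$R_i:=g(\mathcal S)-g(\mathcal D_i)=\sum_{x\notin\mathcal D_i}\big(v_x(\mathcal D_i)-1\big).$$

Adding the sample with the largest term removes that term and increases no other. So $R_{i+1}\le\frac{n-i-1}{n-i}R_i$, and $R_k\le(1-k/n)R_0\le(1-k/n)g(\mathcal S)$. Therefore $g(\mathcal D_k)\ge\frac kn g(\mathcal S)\ge\frac kn g(\mathcal D^*)$. ■

In the plane we can compute the cost. By (4), the map $x\mapsto v_x(\mathcal D)$ is the norm whose unit ball is the convex hull of $\pm(\mathcal B\cup\mathcal D)$. See [11] for this well-known viewpoint.

**Lemma 6.** *If $d=2$ and $\mathcal B$ consists of unit vectors, the cost (4) satisfies (6).*

*Proof:* Let $2\theta$ and $2\psi$ be the angles from $x$ to the first point of $\pm(\mathcal B\cup\mathcal D)$ in the two directions around the circle. Both are zero if $x$ is such a point. Put $s=\tan\theta$ and $t=\tan\psi$. Since $\mathcal B$ spans, $\theta+\psi<\pi/2$ and $st<1$.

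The ray through $x$ leaves the unit ball through the chord between these two points. That chord has distance $\cos(\theta+\psi)$ from the origin, and its normal makes angle $|\theta-\psi|$ with $x$. Hence

$$v_x(\mathcal D)=\frac{\cos(\theta-\psi)}{\cos(\theta+\psi)}=1+2\sum_{j\ge1}s^jt^j.$$

Adding $\mathcal E$ changes $(s,t)$ to $(s',t')$ with $s'\le s$ and $t'\le t$. Some single $b_1\in\mathcal E$ already achieves $s'$, and some $b_2\in\mathcal E$ achieves $t'$. If $b_1=b_2$, then (6) is immediate. Otherwise the series gives

$$\Delta_x(\{b_1\};\mathcal D)+\Delta_x(\{b_2\};\mathcal D)-\Delta_x(\mathcal E;\mathcal D)\ge2\sum_{j\ge1}(s^j-s'^j)(t^j-t'^j)\ge0.\qquad■$$

### D. The Corrected Approximation Bounds

**Theorem 1.** *With the definitions of Section II, the following hold for every admissible $\Lambda$.*

- *(NN) Inequality (1) holds.*
- *(NS, averaged) For $\bar g=g_{\rm NS}/n$, every dictionary $\mathcal D$ of size $k$ satisfies*
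$$\bar g(\mathcal D)\ \ge\ \bar g(\mathcal D^*)-\min(1,k\mu)^2\ \ge\ (1-1/e)\,\bar g(\mathcal D^*)-6k^2\mu.$$
- *(NS, as printed) If $6k\mu\le1$, inequality (2) holds even without its additive term.*
- *(L1) For the cost (4), the greedy factor is at least $k/n$. Inequality (3) holds if $d=2$ and $\mathcal B$ consists of unit vectors.*

*Proof:* The first item is Lemma 1. The second follows from Lemma 3 and $\min(1,k\mu)^2\le k\mu$. The third follows from Lemma 4, because $g_{\rm NS}-F$ is a nonnegative constant. The last combines Lemmas 1, 5 and 6. ■

## IV. Counterexamples

All data sets below consist of distinct unit vectors with nonnegative inner products, as [9] assumes.

The two large examples hide a useful direction in a group of samples that look poor individually. This idea comes from known bad instances for greedy regression [1, 6]. We combine it with samples that share one direction and each have a private one, as in the lower bound of [5].

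### A. Data Sets for BMSAL-NS

**Proposition 1.** *Let $k\ge2$ and $0<\eta<1$. There are data sets with $\mu\le3/k$ on which, for $\Lambda=n$, every greedy run satisfies*

$$g_{\rm NS}(\mathcal D_k)<\eta\,g_{\rm NS}(\mathcal D^*)-6k^2\mu.$$

*Proof:* Put $m=\lfloor k/2\rfloor$, $\epsilon=\sqrt{\eta/(2k)}$ and $\delta=\epsilon/2$. Take orthonormal vectors $t$, $e_{ij}$ for $1\le i,j\le m$, and $f_1,\dots,f_N$, with $N$ large. The samples are

$$u_i=\frac1{\sqrt m}\sum_je_{ij},\qquad w_j=\delta t+\sqrt{\frac{1-\delta^2}{m}}\sum_ie_{ij},\qquad x_l=\epsilon t+\sqrt{1-\epsilon^2}\,f_l.$$

Distinct samples have inner product $0$, $\delta^2$, $\delta\epsilon$, $\epsilon^2$ or $\sqrt{1-\delta^2}/m$. So $\mu\le1/m\le3/k$.

Let $q(\mathcal D)=\|P_{\mathcal D}t\|^2$. An unselected $x_l$ contributes exactly $\epsilon^2q(\mathcal D)$ to $F(\mathcal D)$, and a selected one contributes $1$. There are at most $k$ other samples, so for $|\mathcal D|\le k$,

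$$0\le F(\mathcal D)-N\epsilon^2q(\mathcal D)\le2k.\tag{7}$$

Since $\sum_jw_j-\sqrt{1-\delta^2}\sum_iu_i=m\delta t$, some dictionary of size $k$ has $q=1$. Hence $F(\mathcal D^*)\ge N\epsilon^2$.

Next, suppose that $\mathcal D$ consists of multiples of vectors $s_at+y_a$, where the $y_a$ are orthonormal and orthogonal to $t$. Within the span of $t$ and the $y_a$, the orthogonal complement of $\mathcal D$ is spanned by $t-\sum_as_ay_a$. Therefore

$$q(\mathcal D)=1-\frac1{1+\sum_as_a^2}.\tag{8}$$

This formula applies to any set of $x_l$'s together with one more sample. The value of $s_a$ is $0$ for $u_i$, $\delta/\sqrt{1-\delta^2}$ for $w_j$, and $\epsilon/\sqrt{1-\epsilon^2}$ for $x_l$. So another $x_l$ always gives the largest $q$, by a positive margin independent of $N$.

By (7), for large $N$ the greedy algorithm selects only $x_l$'s. Then (8) gives $q(\mathcal D_k)\le k\epsilon^2=\eta/2$. Consequently

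$$\eta F(\mathcal D^*)-F(\mathcal D_k)\ge\tfrac12\eta\epsilon^2N-2k,$$

which exceeds $6k^2\mu$ for large $N$. ■

Thus a general version of (2) needs an additive error that grows linearly in $n$. Also, the coherence threshold in Lemma 4 is optimal up to a constant factor.

### B. Data Sets for BMSAL-L1

**Submodularity fails in $\mathbb R^3$:** We use the literal cost on spanning dictionaries only, so no convention is involved. Let

$$x=(1,0,0),\qquad b_\pm=\tfrac15(4,0,\pm3),\qquad\mathcal D=\tfrac1{\sqrt2}\{(1,1,0),(1,-1,0),(1,0,1)\}.$$

If $|z^Tb|\le1$ for every column $b$ of a dictionary, then the cost of $x$ is at least $z^Tx$. Taking $z=(\sqrt2,0,-1)$ gives $v_x(\mathcal D+b_+)\ge\sqrt2$. Taking $z=(1.3,0,0.1)$ gives $v_x(\mathcal D+b_-)\ge1.3$.

On the other hand, the first two columns of $\mathcal D$ represent $x$ at cost $\sqrt2$, and $x=\frac58(b_++b_-)$ costs $1.25$. So $b_+$ saves nothing when added to $\mathcal D$, but saves at least $0.05$ when added to $\mathcal D+b_-$.

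By continuity, the second saving exceeds the first by at least $0.04$ for all unit vectors close to $x$. Let $\mathcal S$ consist of $\mathcal D$, $b_\pm$ and enough such vectors to outweigh these five samples. Then $g_{\rm L1}$ is not submodular, contrary to [9, Lemma 4].

**The bound fails for the literal cost:** Let $k=2$ and $\mathcal S=\{e_1,e_2,w\}$ with $w=(e_1+e_2)/\sqrt2$. The total cost is $2+\sqrt2$ for $\{e_1,e_2\}$ and $3+\sqrt2$ for the other pairs. So $\Lambda=3+\sqrt2$ makes $g$ nonnegative wherever it is finite. All singletons tie at $-\infty$. A run that starts with $w$ ends with value $0$, while the optimum is $1$.

The next example shows that the failure does not depend on infinite values or on ties.

**Proposition 2.** *Let $k\ge2$, $n\ge k+2$ and $M\ge1$. For the cost (5) and the least admissible $\Lambda$, there is a data set of size $n$ on which every greedy run satisfies*

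$$g_{\rm L1}(\mathcal D_k)\le\frac{19k}{n-2}\,g_{\rm L1}(\mathcal D^*).$$

*Proof:* Put $N=n-2$. Let $t,u,f_1,\dots,f_N$ be normalized indicator vectors of disjoint blocks of coordinates. The blocks of $t$ and $u$ have size $9$, and the others have size $64$. Thus $\|t\|_1=\|u\|_1=3$ and $\|f_l\|_1=8$. The samples are

$$u,\qquad w=(t+u)/\sqrt2,\qquad x_l=(t+f_l)/\sqrt2\quad(1\le l\le N).$$

For the least admissible $\Lambda$, we have $g(\mathcal D)=\sum_x\big(M\|x\|_1-v_x(\mathcal D)\big)$.

Suppose that a column has at least half of its $\ell^1$ mass on a block where the target and all other columns vanish. Then it is useless in (5): setting its coefficient to zero removes at least as much residual on that block as it creates elsewhere. Hence $x_l$ helps no target except itself. Likewise, neither $u$ nor $w$ helps any $x_l$ unless both are selected.

Suppose that only $x_l$'s have been selected so far. Another $x_l$ gains $11M/\sqrt2-1$. Selecting $u$ or $w$ helps only the targets $u$ and $w$, and so gains at most $(3+3\sqrt2)M-2$, which is smaller. Therefore $g(\mathcal D_k)=k(11M/\sqrt2-1)$.

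A dictionary containing both $u$ and $w$ can use $x_l=w-u/\sqrt2+f_l/\sqrt2$. On each $x_l$ it saves at least

$$3M/\sqrt2-1-1/\sqrt2\ \ge\ (\sqrt2-1)M.$$

So $g(\mathcal D^*)\ge(\sqrt2-1)MN$. The claim follows from $11/(2-\sqrt2)<19$. ■

### C. The Empty Dictionary in BMSAL-NN

For (1), it is not enough that $g_{\rm NN}$ be nonnegative on nonempty dictionaries. Let $Y=-Y$ be a set of $n$ points on the unit circle, consisting of $\pm e_2$ and $n-2$ points within distance $1/n$ of $\pm e_1$. Take $\mathcal S=\{(1,y)/\sqrt2:y\in Y\}$ and $k=2$.

Squared distances equal $1-y^Ty'$. Every singleton therefore has total cost $n$, and $\Lambda=n$ would be allowed. The pair $\{y,y'\}$ then has value

$$\sum_{z\in Y}\max(z^Ty,z^Ty')=\tfrac12\sum_{z\in Y}|z^T(y-y')|.$$

A greedy run may start with $e_2$, and then ends with value at most $n/2+O(1)$. An antipodal pair near $\pm e_1$ has value $n-O(1)$. For large $n$, the ratio is below $1-1/e$.

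## V. Conclusion

Of the three guarantees in [9, Theorem 2], only the NN bound holds in general, once the empty dictionary has a suitable value. The NS bound becomes true after averaging, or under the condition $6k\mu\le1$, and both versions follow directly from a Gram matrix inequality. The finite L1 objective keeps the factor $1-1/e$ for unit vectors in the plane, but its worst greedy ratio in unrestricted dimension is $\Theta(k/n)$ for $k\ge2$. We have not determined that ratio in any fixed dimension $d\ge3$.
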